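\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{counterexample}{Counterexample}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{On Sibson's $\alpha$-Mutual Information and Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We embed the reverse H\"older bound of Esposito, Vandenbroucque and Gastpar in a family of inequalities that compare a discrete memoryless channel with an erasure channel. Their bound is the case in which everything is erased. For independent input-output pairs we find the best constant in terms of the Sibson $\alpha$-Mutual Information of the pairs, for every non-zero $\alpha<1$ and all erasure probabilities. We then consider $n$ independent pairs, each with bounded information of order $\alpha<0$, for which the known lower bound on the Bayesian Risk carries a factor $e^{-\Theta(n)}$. For estimating any function of the inputs under any metric loss, we replace this factor by a constant times $n^{-1/|\alpha|}$. For $2\le k\le n$ actions with zero-one losses of prior mean at least $1/3$, we replace it by $\exp(-O(k^\theta n^{1-\theta}))$, where $\theta=(1+|\alpha|)/(2+|\alpha|)$. Both orders are optimal in the worst case.
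\end{abstract}

\begin{IEEEkeywords}
Sibson's Mutual Information, Negative Orders, Erasure Channel, Reverse Hypercontractivity, Bayesian Risk
\end{IEEEkeywords}

\section{Introduction}
Sibson's $\alpha$-Mutual Information \cite{sibson,verdu} controls how far an expectation under a joint law can be from the same expectation under independence. In this role it has been used in learning theory, hypothesis testing and estimation \cite{survey,risk}. Esposito, Vandenbroucque and Gastpar \cite{source} extended it to negative orders. Their main inequality is a lower bound on $\E[f(X,Y)]$ for $\alpha<1$, from which they derive lower bounds on the Bayesian Risk. The price of passing to independence is exponential in the information, and hence exponential in $n$ when $(X,Y)$ consists of $n$ independent copies of a pair.

In this work we show, for discrete alphabets, that one can stop short of independence and erase each coordinate only with probability $\eta$ (Theorem~\ref{thm:main}). The choice $\eta=1$ gives back the inequality of \cite{source}. For independent pairs we find the exact price of every $\eta$ (Corollary~\ref{cor:sharp}). When $\alpha<0$ the price per coordinate is of order $\eta^{1+|\alpha|}$, which is much smaller than $\eta$, and a small $\eta$ can improve the bound exponentially. For independent pairs and $\alpha<0$ this leads to bounds of the optimal worst-case order on the probability of a rectangle, on the risk under a metric loss, and on the risk with finitely many actions (Theorems~\ref{thm:rect}--\ref{thm:finite} and Table~\ref{tab}). The first and the last of these rest on a dimension-free inequality for the overlap of several distributions after erasures (Theorem~\ref{thm:overlap}).

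\section{Background and definitions}
All alphabets are finite or countable, logarithms are natural, $0\cdot\infty=0$, and $0^p=\infty$ for $p<0$. For $f\ge0$ and $p\neq0$ we write $\|f\|_{L^p(\mu)}=(\E_\mu f^p)^{1/p}$, or $\|f\|_p$ when the measure is clear. Throughout,
\[
\alpha\in(-\infty,0)\cup(0,1),\qquad \beta=\frac{\alpha}{\alpha-1},\qquad
M_\alpha(\Pm\|\Q)=\sum_{\omega:\,\Q(\omega)>0}\Pm(\omega)^\alpha\Q(\omega)^{1-\alpha}.
\]
In this notation the reverse H\"older inequality gives, for probability measures $\Pm,\V$ and $f\geq0$,
\begin{equation}\label{eq:holder}
\E_{\Pm}[f]\ge M_\alpha(\Pm\|\V)^{1/\alpha}\,\|f\|_{L^\beta(\V)}.
\end{equation}

\subsection{Sibson's $\alpha$-Mutual Information - Orders Below One}
We take the closed form of \cite{verdu} and \cite[Thm.~1]{source} as the definition.
\begin{definition}
Let $G(y)=\|\Pm_{Y|X}(y|\cdot)\|_{L^\alpha(\Pm_X)}$ and $\tau=\sum_yG(y)$. Then $I_\alpha(X,Y)=-|\beta|\log\tau$.
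\end{definition}
This quantity is additive over independent pairs. If it is finite, the measure $\Q^\star=G/\tau$ satisfies
\begin{equation}\label{eq:qstar}
M_\alpha(\Pm_{XY}\|\Pm_X\Q^\star)=\sum_{y:\,G(y)>0}\Q^\star(y)^{1-\alpha}G(y)^\alpha=\tau^\alpha .
\end{equation}
For $\alpha<0$ and pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ we set
\begin{equation}\label{eq:notation}
s=-\alpha,\qquad \theta=\frac{1+s}{2+s},\qquad \kappa_i=e^{(1+s)I_\alpha(X_i,Y_i)}-1,\qquad K=\sum_{i=1}^n\kappa_i .
\end{equation}
Then $\beta=s/(1+s)\in(0,1)$, and $K=O(n)$ when the informations of the pairs are bounded.

\subsection{Known Bounds}
The result that we strengthen is the following.
\begin{theorem*}[{\cite[Thm.~4 and Cor.~1]{source}}]
Let $f\ge0$, let $\alpha'<1$ be non-zero and let $\beta'=\alpha'/(\alpha'-1)$. Then
\begin{equation}\label{eq:old}
\E[f(X,Y)]\ge\Big\|\,\|f\|_{L^\beta(\Pm_X)}\Big\|_{L^{\beta'}(\Pm_Y)}
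\bigg\|\,\Big\|\frac{d\Pm_{XY}}{d\Pm_X\Pm_Y}\Big\|_{L^\alpha(\Pm_X)}\bigg\|_{L^{\alpha'}(\Pm_Y)},
\end{equation}
and, in the limit $\alpha'\to1$,
\begin{equation}\label{eq:oldcor}
\E[f(X,Y)]\ge e^{-I_\alpha(X,Y)/|\beta|}\inf_{y:\,\Pm_Y(y)>0}\|f(\cdot,y)\|_{L^\beta(\Pm_X)}.
\end{equation}
\end{theorem*}
The application to the Bayesian Risk was developed in \cite{risk}. For positive orders, \cite{survey} turns such inequalities into variational representations, and \cite{lfg} sharpens bounds on probabilities of events through binary data processing. However, for $\alpha<0$, no refinement that sees the channel only through the number $I_\alpha(X,Y)$ can remove the exponential factor in \eqref{eq:oldcor}.
\begin{counterexample}\label{ce}
Let $\alpha<0$ and let $X$ be non-constant. Let $Y=*$ with probability $\delta$ and $Y=X$ otherwise. Then $G(*)=\delta$, and $G$ vanishes elsewhere because $0^\alpha=\infty$. For any loss $\ell$ with $\min_a\ell(x,a)=0$ for all $x$, the Bayesian Risk therefore equals $e^{-I_\alpha(X,Y)/\beta}\inf_a\E[\ell(X,a)]$.
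\end{counterexample}

One must thus use the product structure, and this has been done under other hypotheses. At $\alpha=-\infty$, where $I_\alpha$ is the maximal cost leakage \cite{leakage}, $\tau$ is the Doeblin coefficient and the channel is a degraded erasure channel; see \cite{doeblin,curves}. If $\Pm_{X_iY_i}\ge\eta\Pm_{X_i}\Pm_{Y_i}$ for all $i$, the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen \cite{mos} bounds the probability of a rectangle from below independently of $n$. If the maximal correlations are bounded away from one, Witsenhausen's theorem \cite{wits} does the same for the error in estimating a Boolean function. A finite $I_\alpha$ of finite negative order implies none of these hypotheses, and we shall see that it does not imply the dimension-free conclusions either.

Our proofs borrow three ideas: a R\'enyi change of measure to an auxiliary channel \cite{atar}, the addition of a small amount of noise whose level is optimised at the end \cite{lvv}, and Marton's coordinate-by-coordinate coupling \cite{marton}. Samorodnitsky \cite{sam} compares noise with erasures for norms of functions on the Boolean cube. Polynomial losses in $n$ are also familiar from the tensorisation of weak Poincar\'e inequalities \cite{bcr}.

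\section{Definition}
From now on $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ take values in $\X=\prod_i\X_i$ and $\Y=\prod_i\Y_i$, where $\X_i$ and $\Y_i$ are the supports of $X_i$ and $Y_i$.
\begin{definition}
Let $\eta\in[0,1]^n$. Let $S\subseteq\{1,\dots,n\}$ be independent of $X$ and contain each $i$ independently with probability $\eta_i$. The \emph{$\eta$-erasure} of $X$ is the vector $Z$ with $Z_i=*$ for $i\in S$ and $Z_i=X_i$ otherwise. Write $\|\cdot\|_{\beta|Z}=\E[(\cdot)^\beta|Z]^{1/\beta}$. For $f:\X\times\Y\to[0,\infty)$ define
\[
N_\eta(f)=\Big\|\inf_{y\in\Y}\|f(X,y)\|_{\beta|Z}\Big\|_\beta .
\]
Given also a product measure $\Q=\prod_i\Q_i$ on $\Y$, let $\tilde Y\sim\Q$ be independent of $(X,S)$ and define
\[
N_{\eta,\Q}(f)=\Big\|\inf_{y\in\Y}\big\|f\big(X,(\tilde Y_S,y_{S^c})\big)\big\|_{\beta|Z}\Big\|_\beta .
\]
\end{definition}
A scalar $\eta$ stands for the constant vector.
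\begin{remark}
Conditioning on $\tilde Y$ shows that $N_{\eta,\Q}(f)\ge N_\eta(f)$. When everything is erased, $N_1(f)=\inf_y\|f(\cdot,y)\|_{L^\beta(\Pm_X)}$ and $N_{1,\Q}(f)=\|f\|_{L^\beta(\Pm_X\Q)}$.
\end{remark}
The price of an erasure probability $\eta\in[0,1]$ will be expressed through
\[
\psi_\eta(u)=\begin{cases}1+\eta^{1-\alpha}(u-1),&\alpha<0,\\[2pt]
\big(1-\eta+\eta\,u^{1/(1-\alpha)}\big)^{1-\alpha},&0<\alpha<1.\end{cases}
\]

\section{Properties}
The first property says how much a measure must be changed in order to dominate $\eta\Q$. For $\alpha<-1$ the obvious mixture $(1-\eta)\Pm+\eta\Q$ costs at least order $\eta^2$, which is too much. For negative orders we therefore add mass only where it is missing.
\begin{lemma}\label{lem:minor}
Let $\Pm,\Q$ be probability measures and $\eta\in[0,1]$. There is a probability measure $\V\ge\eta\Q$ with
\[
M_\alpha(\Pm\|\V)\le\psi_\eta\big(M_\alpha(\Pm\|\Q)\big)\ \text{ if }\alpha<0,\qquad
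M_\alpha(\Pm\|\V)\ge\psi_\eta\big(M_\alpha(\Pm\|\Q)\big)\ \text{ if }0<\alpha<1 .
\]
If $\alpha<0$, $0<\eta<1$ and $M_\alpha(\Pm\|\Q)<\infty$, one can take $\V=\max\{c\Pm,\eta\Q\}$ for some $c\in[1-\eta,1]$.
\end{lemma}
\begin{proof}
Put $p=1-\alpha$, and $t=\Q/\Pm$ on the support of $\Pm$. If $0<\alpha<1$, take $\V=(1-\eta)\Pm+\eta\Q$. The claim is then the reverse Minkowski inequality $\|1-\eta+\eta t\|_{L^p(\Pm)}\ge1-\eta+\eta\|t\|_{L^p(\Pm)}$.

Let $\alpha<0$, so that $p>1$. If $\eta=0$ take $\V=\Pm$. Otherwise, if $\eta=1$ or $M_\alpha(\Pm\|\Q)=\infty$, take $\V=\Q$. In the remaining case $\Q\ll\Pm$, so $\E_\Pm t=1$. The continuous function $c\mapsto\E_\Pm(c-\eta t)_+$ is at most $1-\eta$ at $c=1-\eta$ and at least $1-\eta$ at $c=1$. Choose $c\in[1-\eta,1]$ at which it equals $1-\eta$. Then
\[
\E_\Pm\max\{c,\eta t\}=1,\qquad \E_\Pm\min\{c,\eta t\}=c-1+\eta .
\]
Hence $\V=\max\{c\Pm,\eta\Q\}$ is a probability measure, and
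\begin{align}
M_\alpha(\Pm\|\V)&=\eta^p\,\E_\Pm[t^p]+c^p-\E_\Pm\big[\min\{c,\eta t\}^p\big]\notag\\
&\le\eta^pM_\alpha(\Pm\|\Q)+c^p-(c-1+\eta)^p\label{eq:jensen}\\
&\le\eta^pM_\alpha(\Pm\|\Q)+1-\eta^p.\label{eq:incr}
\end{align}
Step \eqref{eq:jensen} is Jensen's inequality. Step \eqref{eq:incr} holds because $c^p-(c-1+\eta)^p$ is non-decreasing in $c$.
\end{proof}

The second property says that erasures make any distributions close to a product measure overlap. For $k=2$ a bound of this kind can be derived from \cite{mos}. We need a coefficient in the exponent that does not grow with $k$.
\begin{theorem}\label{thm:overlap}
Let $\Pm=\prod_i\Pm_i$, let $\mu_1,\dots,\mu_k$ be probability measures on $\X$, and let $\eta\in(0,1]$. Let $\nu_a$ be the law of the $\eta$-erasure of a sample from $\mu_a$. Then, with $D$ the Kullback--Leibler divergence,
\[
\sum_z\min_a\nu_a(z)\ge\frac1k\exp\Big(-\frac{4(1-\eta)}{\eta}\sum_{a=1}^kD(\mu_a\|\Pm)\Big).
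\]
\end{theorem}
\begin{proof}
Assume that the divergences are finite and put $\xi=4(1-\eta)/\eta$. Let $T$ denote the erasure kernel.

\emph{Coupling.} We build $(Z,X^1,\dots,X^k)$ one coordinate at a time. Let $\mathcal F_{i-1}$ be the history before step $i$. Let $q_a$ be the conditional law under $\mu_a$ of the $i$-th coordinate given $X^a_1,\dots,X^a_{i-1}$, and let $q=\min_aq_a$. For each symbol $x$, with probability $(1-\eta)q(x)$ set $Z_i=X^1_i=\dots=X^k_i=x$. With the remaining probability set $Z_i=*$ and draw the $X_i^a$ independently, with laws proportional to $q_a-(1-\eta)q$. Then $X^a_i$ has conditional law $q_a$, so $X^a\sim\mu_a$. Put
\[
\delta_i=\sum_aD(q_a\|\Pm_i),\qquad \delta=\sum_i\delta_i .
\]
The variable $\delta_i$ is $\mathcal F_{i-1}$-measurable, and $\E\delta=\sum_aD(\mu_a\|\Pm)$ by the chain rule.

\emph{Likelihood ratios.} Let $r_{a,i}$ be the conditional probability, given $\mathcal F_{i-1}$, of the realised value of $(Z_i,X^a_i)$, divided by $q_a(X_i^a)T(Z_i|X_i^a)$. Put $\Lambda_a=\prod_ir_{a,i}$ and $\Lambda=\max_a\Lambda_a$. A trajectory $(z,x^1,\dots,x^k)$ of positive probability has probability
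\[
\Lambda_a\,\mu_a(x^a)\prod_iT(z_i|x^a_i)\prod_i\pi_i ,
\]
where $\pi_i$ is the conditional probability of $(x^b_i)_{b\ne a}$ given the history and $(z_i,x^a_i)$. Divide by $\Lambda_a$, sum over $(x^b_i)_{b\neq a}$ for $i=n,\dots,1$, and then sum over $x^a$. This gives $\E[\mathbf 1_{Z=z}/\Lambda_a]\le\nu_a(z)$ for every $a$ and $z$. Hence
\begin{equation}\label{eq:lam}
\sum_z\min_a\nu_a(z)\ge\E[1/\Lambda].
\end{equation}

\emph{One step.} With $u=q/q_a$ evaluated at $X^a_i$, the ratio $r_{a,i}$ equals $u$ if $Z_i\neq*$ and $(1-(1-\eta)u)/\eta$ if $Z_i=*$. Summing over the support of $q_a$,
\begin{equation}\label{eq:step}
\E[r_{a,i}|\mathcal F_{i-1}]=\sum_xq_a\Big((1-\eta)u^2+\frac{(1-(1-\eta)u)^2}{\eta}\Big)
=1+\frac{1-\eta}{\eta}\sum_x\frac{(q_a-q)^2}{q_a}.
\end{equation}
Let $J(v,p)=v\log(v/p)-v+p\ge0$. For $v>w\ge0$, the sum $J(v,p)+J(w,p)$ is smallest at $p=(v+w)/2$. Its value there is $v+w$ times the divergence of $\mathrm{Ber}(v/(v+w))$ from $\mathrm{Ber}(1/2)$. By Pinsker's inequality,
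\[
J(v,p)+J(w,p)\ge\frac{(v-w)^2}{2(v+w)}\ge\frac{(v-w)^2}{4v}.
\]
If $q(x)<q_a(x)$, then $q(x)=q_b(x)$ for some $b\ne a$. So in all cases
\[
\frac{(q_a(x)-q(x))^2}{q_a(x)}\le4\sum_bJ\big(q_b(x),\Pm_i(x)\big).
\]
Summing over $x$, we find that \eqref{eq:step} is at most $1+\xi\delta_i\le e^{\xi\delta_i}$.

\emph{Conclusion.} Iterating over $i$ gives $\E[\Lambda_ae^{-\xi\delta}]\le1$, and so $\E[\Lambda e^{-\xi\delta}]\le k$. By the Cauchy--Schwarz and Jensen inequalities,
\[
k\,\E[1/\Lambda]\ge\big(\E e^{-\xi\delta/2}\big)^2\ge e^{-\xi\E\delta}.
\]
Together with \eqref{eq:lam} this proves the theorem.
\end{proof}

The following examples will be used to show that the bounds cannot be improved.
\begin{example}[Z-channel]\label{ex:z}
Let $\alpha<0$, $0\le\epsilon<1$ and $0<\gamma<1$. Let $X_i\sim\mathrm{Ber}(\epsilon)$, and obtain $Y_i$ from $X_i$ by turning a $1$ into a $0$ with probability $\gamma$. Only the output $0$ contributes to $\tau$, and $G(0)^\alpha=1-\epsilon+\epsilon\gamma^{-s}$. Hence $\kappa_i=\epsilon(\gamma^{-s}-1)$.
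\end{example}
\begin{example}[Symmetric pair]\label{ex:sym}
Let $\alpha<0$ and $0<\epsilon,\gamma\le1/2$. Let $X_i,Y_i\sim\mathrm{Ber}(\epsilon)$, with each of $(0,1)$ and $(1,0)$ having probability $\epsilon\gamma$. On the diagonal the joint law dominates the product of the marginals, so the diagonal contributes at most $1$ to $M_\alpha(\Pm_{X_iY_i}\|\Pm_{X_i}\Pm_{Y_i})$. Each other point contributes at most $\epsilon^{1+s}(\epsilon\gamma)^{-s}$. The total is thus at most $1+2\epsilon\gamma^{-s}$.
\end{example}
\begin{example}[Blocks]\label{ex:blocks}
Fix $s,\kappa>0$. Given an integer $1\le j\le n$, form $j$ disjoint blocks of $m=\lfloor n/j\rfloor$ coordinates, and write $|x|_b$ for the number of ones of $x\in\{0,1\}^n$ in block $b$. Set
\[
\gamma=(1250\,m\kappa)^{-1/(2+s)},\qquad\epsilon=\kappa\gamma^s/2,\qquad\lambda=m\epsilon,\qquad\sigma^2=\lambda(1-\epsilon).
\]
Then $\gamma\sqrt\lambda=1/50$. As $m\to\infty$ we have $\epsilon,\gamma\to0$ and $\sigma\to\infty$. A standard Gaussian lies below $-1/4$ with probability greater than $0.4$. By the Berry--Esseen theorem there is therefore an integer $m_0=m_0(s,\kappa)$ such that, whenever $j\le n/m_0$, we have $\epsilon,\gamma\le1/2$ and
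\begin{equation}\label{eq:be}
\Prob\big(\Bin(m,\epsilon)\le\lambda-\sigma/4\big)\ge\tfrac13,\qquad
\Prob\big(\Bin(rm,\epsilon)\ge r\lambda\big)\ge\tfrac13\quad(r=1,2,\dots).
\end{equation}
The mean of $\Bin(jm,\epsilon\gamma)$ is then $j\sqrt\lambda/50\le j\sigma\sqrt2/50\le e^{-2}j\sigma/4$. A binomial variable of mean $\mu<t$ is at least $t$ with probability at most $(e\mu/t)^t$. Since $\sigma\ge1/(50\sqrt2\gamma)$ and $m\ge n/(2j)$, there is $c_0=c_0(s,\kappa)>0$ with
\begin{equation}\label{eq:chernoff}
\Prob\big(\Bin(jm,\epsilon\gamma)\ge j\sigma/4\big)\le e^{-j\sigma/4}\le\exp\big(-c_0\,j^\theta n^{1-\theta}\big).
\end{equation}
\end{example}

\section{Bound}
\begin{theorem}\label{thm:main}
Let $X$ have an arbitrary law and let the channel be memoryless, $\Pm_{Y|X=x}=\prod_i\Pm_{Y_i|X_i=x_i}$. Let $\Q=\prod_i\Q_i$ and put $M_i(x_i)=M_\alpha(\Pm_{Y_i|X_i=x_i}\|\Q_i)$. For every $\eta\in[0,1]^n$ and every $f:\X\times\Y\to[0,\infty)$,
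\begin{equation}\label{eq:main}
\E[f(X,Y)]\ge\Big(\E\prod_{i=1}^n\psi_{\eta_i}\big(M_i(X_i)\big)\Big)^{1/\alpha}N_{\eta,\Q}(f).
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:minor} to $\Pm_{Y_i|X_i=x_i}$, $\Q_i$ and $\eta_i$. The resulting measure can be written as
\[
\V_{i,x_i}=\eta_i\Q_i+(1-\eta_i)\,\U_{i,x_i},
\]
with $\U_{i,x_i}$ a probability measure. Let $\V(x,y)=\Pm_X(x)\prod_i\V_{i,x_i}(y_i)$. Then
\[
M_\alpha(\Pm_{XY}\|\V)=\sum_x\Pm_X(x)\prod_iM_\alpha(\Pm_{Y_i|X_i=x_i}\|\V_{i,x_i}).
\]
For either sign of $\alpha$, the lemma shows that $M_\alpha(\Pm_{XY}\|\V)^{1/\alpha}$ is at least the first factor in \eqref{eq:main}.

A pair $(X,Y')$ of law $\V$ is obtained by setting $Y'_i=\tilde Y_i$ for $i\in S$ and drawing $Y_i'\sim\U_{i,X_i}$ independently for $i\notin S$. Given $Z$, the vector $Y'_{S^c}$ is independent of $(X,\tilde Y)$. Conditioning on it gives
\[
\|f(X,Y')\|_{\beta|Z}\ge\inf_y\big\|f\big(X,(\tilde Y_S,y_{S^c})\big)\big\|_{\beta|Z}.
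\]
Thus $\|f\|_{L^\beta(\V)}\ge N_{\eta,\Q}(f)$, and \eqref{eq:holder} completes the proof.
\end{proof}

\begin{remark}\label{rem:recover}
Theorem~\ref{thm:main} contains \eqref{eq:old} for every discrete pair and every $\alpha'$. Take $n=1$ and $\eta=1$, and let $F(y)=\|f(\cdot,y)\|_{L^\beta(\Pm_X)}$. The right-hand side of \eqref{eq:main} is
\[
\Big(\sum_y\Q^{1-\alpha}G^\alpha\Big)^{1/\alpha}\Big(\sum_y\Q F^\beta\Big)^{1/\beta}.
\]
Let $\Q$ be proportional to $GF^{1-\beta}$ on a finite set where $0<FG<\infty$, and zero elsewhere. Since $(1-\alpha)(1-\beta)=1$, the expression equals the sum of $FG$ over that set. A point mass handles a point where $FG=\infty$. Hence $\E[f(X,Y)]\ge\sum_yF(y)G(y)$, and the reverse H\"older inequality under $\Pm_Y$ gives \eqref{eq:old}.
\end{remark}

For independent pairs the bound involves only Sibson's informations, and its constant is exact.
\begin{corollary}\label{cor:sharp}
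Let the pairs $(X_i,Y_i)$ be independent, with $I_\alpha(X_i,Y_i)\le I_i<\infty$. For every $\eta\in[0,1]^n$ and $f\ge0$,
\begin{equation}\label{eq:sharp}
\E[f(X,Y)]\ge N_\eta(f)\prod_{i=1}^ng_{\eta_i}(I_i),\qquad
g_\eta(I)=\begin{cases}\big(1+\eta^{1-\alpha}(e^{(1-\alpha)I}-1)\big)^{1/\alpha},&\alpha<0,\\[2pt]
\big(1-\eta+\eta e^{-I}\big)^{(1-\alpha)/\alpha},&0<\alpha<1.\end{cases}
\end{equation}
For every choice of $\alpha$, $n$, $\eta$ and $I_1,\dots,I_n$, no larger constant is valid for all such pairs and all $f$.
\end{corollary}
Since $g_1(I)=e^{-I/|\beta|}$, the case $\eta=1$ is \eqref{eq:oldcor}.
\begin{proof}
In Theorem~\ref{thm:main} let $\Q_i$ be the measure $\Q^\star$ of the $i$-th pair. The expectation factorises, and $\E M_i(X_i)=\exp(-\alpha I_\alpha(X_i,Y_i)/|\beta|)$ by \eqref{eq:qstar}. For $\alpha<0$ the function $\psi_\eta$ is affine. For $0<\alpha<1$ it is convex, since $\psi_\eta(u)$ is the $\ell^{1/(1-\alpha)}$-norm of $((1-\eta)^{1-\alpha},\eta^{1-\alpha}u)$. In both cases
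\[
\big(\E\psi_{\eta_i}(M_i(X_i))\big)^{1/\alpha}\ge\psi_{\eta_i}\big(\E M_i(X_i)\big)^{1/\alpha}=g_{\eta_i}\big(I_\alpha(X_i,Y_i)\big)\ge g_{\eta_i}(I_i).
\]
As $N_{\eta,\Q}\ge N_\eta$, this proves \eqref{eq:sharp}.

Both $\E f$ and $N_\eta(f)$ are multiplicative when $f=\prod_if_i(x_i,y_i)$, so it suffices to prove optimality for $n=1$. If $\eta=0$ or $I=0$, take $f=1$. Assume from now on that both are positive.

For $\alpha<0$, put $\kappa=e^{(1+s)I}-1$ and use Example~\ref{ex:z} with $\epsilon=\kappa/(\gamma^{-s}-1)$ and $\gamma\to0$. Let $f(x,y)=1$ if $x=y$, and $f(x,y)=w:=(\eta/\gamma)^{1+s}$ otherwise. For small $\gamma$ we have $w\ge1$ and $\epsilon\le1/2$, so
\[
\E f=1+\epsilon\gamma(w-1),\qquad N_\eta(f)^\beta=1+\eta\epsilon(w^\beta-1).
\]
Both quantities tend to $1+\eta^{1+s}\kappa$. Since $1-1/\beta=1/\alpha$, the ratio $\E f/N_\eta(f)$ tends to $g_\eta(I)$.

For $0<\alpha<1$, let $X$ be uniform on $\mathbb Z_m$. Let $Y-X$ be independent of $X$ and uniform on $\{0,\dots,j-1\}$, where $j=\lceil me^{-I}\rceil$. Then $I_\alpha(X,Y)=\log(m/j)\le I$. Let $f=1$ on the support of $\Pm_{XY}$ and $f=w$ elsewhere. Then $\E f=1$, and $N_\eta(f)^\beta\to1-\eta+\eta j/m$ as $w\to\infty$. Letting $m\to\infty$, the ratio again tends to $g_\eta(I)$.
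\end{proof}

We next consider the information that appears in \eqref{eq:old} at $\alpha'=\alpha<0$. On rectangles it yields a weak form of reverse hypercontractivity, in which a negative moment of the density replaces the pointwise lower bound needed to apply \cite{mos}.
\begin{theorem}\label{thm:rect}
Let $\alpha<0$ and let the pairs be independent. Put $\bar\kappa_i=M_\alpha(\Pm_{X_iY_i}\|\Pm_{X_i}\Pm_{Y_i})-1$ and assume that $\bar K=\sum_i\bar\kappa_i<\infty$. Let $A\subseteq\X$ and $B\subseteq\Y$ satisfy $\Pm_X(A)\Pm_Y(B)=e^{-L}>0$. Then, with $C$ depending only on $\alpha$,
\begin{equation}\label{eq:rect}
\Pm_{XY}(A\times B)\ge\exp\big(-C(L+L^\theta\bar K^{1-\theta})\big).
\end{equation}
Conversely, let $\kappa>0$ and let $m_0,c_0$ be as in Example~\ref{ex:blocks}. For every integer $1\le j\le n/m_0$ there is an instance with all $\bar\kappa_i\le\kappa$, $L\le j\log9$ and $\Pm_{XY}(A\times B)\le\exp(-c_0j^\theta n^{1-\theta})$.
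\end{theorem}
\begin{proof}
We may assume $L>0$. The value of $C$ may change from line to line. Fix $0<\eta\le1/4$. Let $\V_i=\max\{c_i\Pm_{X_iY_i},\eta\Pm_{X_i}\Pm_{Y_i}\}$ be given by Lemma~\ref{lem:minor}, and let $\V=\prod_i\V_i$. By \eqref{eq:holder},
\begin{equation}\label{eq:r1}
\Pm_{XY}(A\times B)\ge e^{-\eta^{1+s}\bar K/s}\,\V(A\times B)^{1/\beta}.
\end{equation}

We first compare the marginals of $\V$ with those of $\Pm_{XY}$. Let $t=\Pm_{X_i}\Pm_{Y_i}/\Pm_{X_iY_i}$ and $\varphi(t)=t^{1+s}-1-(1+s)(t-1)\geq0$. Under $\Pm_{X_iY_i}$ we have $\E\varphi(t)=\bar\kappa_i$ and $\E(\eta t-c_i)_+=1-c_i$. Where $\eta t>c_i\ge3/4$ we have $t>3$, and so
\[
\eta t\le(4/3)^s(\eta t)^{1+s}\le C\eta^{1+s}\varphi(t).
\]
Hence $1-c_i\le C\eta^{1+s}\bar\kappa_i$. The marginal $\V_{X_i}$ lies between $c_i\Pm_{X_i}$ and $(c_i+\eta)\Pm_{X_i}$. It follows that $|\V_{X_i}-\Pm_{X_i}|\le\eta\Pm_{X_i}$ and $\sum|\V_{X_i}-\Pm_{X_i}|\le2(1-c_i)$. Therefore
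\[
\chi_i^2:=\sum_x\frac{(\Pm_{X_i}(x)-\V_{X_i}(x))^2}{\V_{X_i}(x)}\le\frac83\eta(1-c_i)\le C\eta^{2+s}\bar\kappa_i .
\]
By the Cauchy--Schwarz inequality, $\Pm_X(A)^2\le\V_X(A)\prod_i(1+\chi_i^2)$. The same argument applies to $Y$, so
\begin{equation}\label{eq:r2}
L':=-\log\big(\V_X(A)\V_Y(B)\big)\le2L+C\eta^{2+s}\bar K .
\end{equation}

Next, $\V_i\ge\eta(1+\eta)^{-2}\V_{X_i}\V_{Y_i}\ge\frac\eta2\V_{X_i}\V_{Y_i}$. Thus $\V_i=\frac\eta2\V_{X_i}\V_{Y_i}+(1-\frac\eta2)\U_i$, where the probability measure $\U_i$ has the same marginals as $\V_i$. Let $(X',Y')\sim\U=\prod_i\U_i$, and let $Z$ be its $\frac\eta2$-erasure, each pair being treated as one symbol. Put $p_A=\Prob(X'\in A|Z)$ and $p_B=\Prob(Y'\in B|Z)$. Then
\[
\V(A\times B)=\E[p_Ap_B]\ge\big(\E\min\{p_A,p_B\}\big)^2 .
\]
Apply Theorem~\ref{thm:overlap} to $\U$ and its conditional laws given $X'\in A$ and given $Y'\in B$. Their divergences from $\U$ sum to $L'$, and both events have probability at least $e^{-L'}$. Hence $\E\min\{p_A,p_B\}\ge\frac12e^{-L'-8L'/\eta}$. With \eqref{eq:r1} and \eqref{eq:r2} this gives
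\[
-\log\Pm_{XY}(A\times B)\le C\big(1+L/\eta+\eta^{1+s}\bar K\big).
\]
For $\eta=\min\{1/4,(L/\bar K)^{1/(2+s)}\}$ the right-hand side is at most $C(1+L+L^\theta\bar K^{1-\theta})$. To remove the additive constant, apply this bound to $r$ independent copies of $(X,Y)$ and the sets $A^r,B^r$, divide by $r$, and let $r\to\infty$.

For the converse, use the pairs of Example~\ref{ex:sym} with the parameters of Example~\ref{ex:blocks}, so that $\bar\kappa_i\le\kappa$. Let
\[
A=\{x:|x|_b\ge\lambda\text{ for all }b\},\qquad B=\{y:|y|_b\le\lambda-\sigma/4\text{ for all }b\}.
\]
Each set has probability at least $3^{-j}$ by \eqref{eq:be}. On $A\times B$, at least $j\sigma/4$ of the $jm$ pairs in the blocks equal $(1,0)$, and \eqref{eq:chernoff} applies.
\end{proof}

Table~\ref{tab} sets Theorem~\ref{thm:rect} and the results of the next section beside what \eqref{eq:old} and \eqref{eq:oldcor} give from the same data.

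\begin{table}[ht]
\caption{Lower bounds for $n$ independent pairs and fixed $\alpha<0$, with $\theta=(1+|\alpha|)/(2+|\alpha|)$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|c|}
\hline
Problem & Rectangle, $1\le L\le n$ & Metric loss & $2\le k\le n$ zero-one losses of mean $\ge1/3$\\
\hline
Hypothesis & $\bar\kappa_i=O(1)$ & $I_\alpha(X_i,Y_i)=O(1)$ & $I_\alpha(X_i,Y_i)=O(1)$\\
Factor from \cite{source} & $e^{-O(n)}$ & $e^{-O(n)}$ & $e^{-O(n)}$\\
Factor obtained here & $\exp(-O(L^\theta n^{1-\theta}))$ & $\Omega(n^{-1/|\alpha|})$ & $\exp(-O(k^\theta n^{1-\theta}))$\\
Bound and matching example & Theorem~\ref{thm:rect} & Theorem~\ref{thm:metric} & Theorem~\ref{thm:finite}\\
\hline
\end{tabular}
\end{table}

\section{Bayesian Risk}
In this section $\alpha<0$, the pairs $(X_i,Y_i)$ are independent, and the quantity $K$ in \eqref{eq:notation} is finite. We regard $X$ as the parameter and $Y$ as the observation. For a set of actions $\mathcal A$ and a loss $\ell:\X\times\mathcal A\to[0,\infty)$, let
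\[
R=\inf_{\phi:\Y\to\mathcal A}\E[\ell(X,\phi(Y))],\qquad R_\eta=\E\Big[\inf_{a\in\mathcal A}\E[\ell(X,a)^\beta|Z]\Big].
\]
Thus $R$ is the Bayesian Risk, and $R_\eta$ is the Bayesian Risk for the loss $\ell^\beta$ when the $\eta$-erasure $Z$ of $X$ is observed instead of $Y$.
\begin{corollary}\label{cor:risk}
For every $\eta\in[0,1]$,
\[
R\ge R_\eta^{1/\beta}\prod_{i=1}^n(1+\eta^{1+s}\kappa_i)^{-1/s}\ge R_\eta^{1/\beta}\,e^{-\eta^{1+s}K/s}.
\]
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:sharp} to $f(x,y)=\ell(x,\phi(y))$, for which $N_\eta(f)^\beta\ge R_\eta$.
\end{proof}

For metric losses the exponential factor disappears, whatever function of $X$ is to be estimated.
\begin{theorem}\label{thm:metric}
Let $\alpha<0$, let the pairs be independent and let $K<\infty$. Let $d$ be a metric on $\mathcal A$, or the squared distance of a Euclidean space $\mathcal A$. Let $h:\X\to\mathcal A$ be arbitrary and $\ell(x,a)=d(h(x),a)$. Suppose that $\Delta=\|d(h(X),h(X'))\|_\beta$ is finite, where $X'$ is an independent copy of $X$. Then
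\begin{equation}\label{eq:metric}
R\ge\Delta\,\big(4^{1+s}e\,(1+K)\big)^{-1/s}.
\end{equation}
Conversely, for any prescribed finite values of the $I_\alpha(X_i,Y_i)$, not all zero, there are independent binary pairs with these informations and a function $h$ with $h(X)\sim\mathrm{Ber}(1/2)$ such that $R\le\frac12(1+K)^{-1/s}$ under the zero-one metric.
\end{theorem}
Conditioning on $X'$ shows that $\Delta\ge\inf_a\|\ell(X,a)\|_\beta$, which is the prefactor given by \eqref{eq:oldcor}. In the converse $\Delta=2^{-1/\beta}$, so the two statements match up to a constant depending only on $\alpha$.
\begin{proof}
Put $\eta_0=(1+K)^{-1/(1+s)}$. By Corollary~\ref{cor:risk}, it suffices to find $\eta\le\eta_0$ with $R_\eta\ge\eta_0\Delta^\beta/4$. Let $X^S$ be $X$ with its coordinates in $S$ replaced by those of $X'$, and let
\[
H_\eta=\E\big[d(h(X),h(X^S))^\beta\big].
\]
Given $Z$, the vectors $X$ and $X^S$ have the same law.

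Suppose that $d$ is a metric. Then so is $d^\beta$, and the triangle inequality, applied conditionally on $Z$, gives $H_\eta\le2R_\eta$. Let $m=\lceil1/\eta_0\rceil\le2/\eta_0$ and $\eta=1/m$. Give the coordinates independent uniform colours in $\{1,\dots,m\}$, and pass from $X$ to $X'$ in $m$ steps by replacing one colour at a time. The two vectors at each step have the joint law of $(X,X^S)$. Hence $\Delta^\beta\le mH_\eta\le4R_\eta/\eta_0$.

Suppose that $d(u,v)=|u-v|^2$, and take $\eta=\eta_0$. Now $d(u,v)^\beta\le2d(u,a)^\beta+2d(v,a)^\beta$, so $H_\eta\le4R_\eta$. By Schoenberg's theorem \cite{schoenberg}, for $0<\beta<1$ there is a map $\Phi$ into a Hilbert space with $\|\Phi(u)-\Phi(v)\|=|u-v|^\beta$. The variable $\Phi(h(X))$ is square integrable because $\Delta<\infty$. Let $\sum_TF_T$, with $T\subseteq\{1,\dots,n\}$, be its orthogonal Efron--Stein decomposition \cite{es}. Then
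\[
H_\eta=2\sum_{T\ne\emptyset}\big(1-(1-\eta)^{|T|}\big)\E\|F_T\|^2\ge2\eta\sum_{T\neq\emptyset}\E\|F_T\|^2=\eta\Delta^\beta .
\]
This proves \eqref{eq:metric}.

For the converse, the product $\prod_i(1-t\kappa_i/K)$ is at least $1/2$ at $t=1/2$ and at most $1/2$ at $t=\log2$. Choose $t\in[1/2,\log2]$ at which it equals $1/2$. Use Example~\ref{ex:z} with $\epsilon_i=t\kappa_i/K$ and $\gamma=(1+K/t)^{-1/s}$. These pairs have the prescribed $\kappa_i$, and $h(X)=\max_iX_i$ is a fair bit. The estimator $\max_iY_i$ errs only if $h(X)=1$ and every $1$ in $X$ is turned into a $0$. This has probability at most $\gamma/2\le\frac12(1+K)^{-1/s}$.
\end{proof}

\begin{remark}
The exponent $1/s$ cannot be improved even for i.i.d.\ pairs whose law does not depend on $n$. Let $\Prob(X_i=j)=2^{-j-1}$ for $j\ge0$. Let the channel turn $j$ into $0$ with probability $\gamma_j$ and otherwise leave it unchanged, where $\gamma_0=1$ and $\gamma_j=\min\{1,(j^22^{-j})^{1/s}\}$ for $j\geq1$. Then $1+\kappa_i=\E[\gamma_{X_i}^{-s}]<\infty$. For $n\ge4$ choose $j$ with $n\le2^{j+1}<2n$, and let $h(X)$ indicate whether $j$ occurs in $X$. Then $\Prob(h(X)=0)\in[1/4,e^{-1/2}]$. Checking whether $j$ occurs in $Y$ errs with probability at most $\gamma_j=O((n^{-1}\log^2n)^{1/s})$.
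\end{remark}

Without a triangle inequality the risk can be much smaller, and a different exponent appears.
\begin{theorem}\label{thm:finite}
Let $\alpha<0$, let the pairs be independent and let $K<\infty$. Let $\mathcal A=\{1,\dots,k\}$, with $0<\E[\ell(X,a)^\beta]<\infty$ for all $a$. Let $\mu_a$ be the probability measure proportional to $\ell(\cdot,a)^\beta\Pm_X$, and suppose that $L=\sum_aD(\mu_a\|\Pm_X)$ is finite. Then
\begin{equation}\label{eq:finite}
R\ge k^{-1/\beta}\exp\big(-(4+5/s)\,L^\theta K^{1-\theta}\big)\min_a\|\ell(X,a)\|_\beta .
\end{equation}
Moreover, fix $0<I<\infty$. Let $R^\star(n,k)$ be the infimum of $R$ over all choices of $n$ independent pairs with $I_\alpha(X_i,Y_i)\le I$ and of $k$ losses $\ell(\cdot,a)=\mathbf 1_{A_a}$ with $\Pm_X(A_a)\ge1/3$. There are $c,C,n_0>0$, depending only on $\alpha$ and $I$, such that for all $k\ge2$ and $n\ge n_0$,
\begin{equation}\label{eq:rate}
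c\,\min\{k,n\}^\theta n^{1-\theta}\le-\log R^\star(n,k)\le C\min\{k,n\}^\theta n^{1-\theta}.
\end{equation}
\end{theorem}
\begin{proof}
With $\nu_a$ as in Theorem~\ref{thm:overlap}, we have $R_\eta=\sum_z\min_a\big(\E[\ell(X,a)^\beta]\,\nu_a(z)\big)$. That theorem and Corollary~\ref{cor:risk} give, for $0<\eta\le1$,
\[
R\ge k^{-1/\beta}\exp\Big(-\frac{4(1+s)}{s}\,\frac{1-\eta}{\eta}L-\frac{\eta^{1+s}K}{s}\Big)\min_a\|\ell(X,a)\|_\beta .
\]
Take $\eta=1$ if $L\ge K$, take $\eta=(L/K)^{1/(2+s)}$ if $0<L<K$, and let $\eta\to0$ if $L=0<K$. In each case \eqref{eq:finite} follows.

Put $\kappa=e^{(1+s)I}-1$. For the instances that define $R^\star$ we have $K\le n\kappa$, $L\le k\log3$ and $\|\ell(X,a)\|_\beta\ge3^{-1/\beta}$. If $k\le n$, then $\log(3k)\le k\le k^\theta n^{1-\theta}$, and the upper bound in \eqref{eq:rate} follows from \eqref{eq:finite}. If $k>n$, it follows from Corollary~\ref{cor:risk} with $\eta=1$.

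For the lower bound let $n\ge n_0=m_0$, and put
\[
j=\min\{k-1,\lfloor n/m_0\rfloor\}\ge\frac{\min\{k,n\}}{2m_0}.
\]
Use the Z-channels of Example~\ref{ex:z} with the parameters of Example~\ref{ex:blocks}, so that $\kappa_i\le\kappa$. Define
\[
A_b=\{x:|x|_b\le\lambda-\sigma/4\}\quad(1\le b\le j),\qquad
A_{j+1}=\dots=A_k=\Big\{x:\sum_{b=1}^j|x|_b\ge j\lambda\Big\}.
\]
By \eqref{eq:be} all these sets have probability at least $1/3$. If $|Y|_b>\lambda-\sigma/4$ for some $b$, take action $b$. Its loss is zero because $|X|_b\ge|Y|_b$. Otherwise take action $j+1$. A loss then occurs only if the channel has turned at least $j\sigma/4$ ones in the blocks into zeros. The number of such coordinates is $\Bin(jm,\epsilon\gamma)$, so \eqref{eq:chernoff} gives $R\le\exp(-c_0j^\theta n^{1-\theta})$.
\end{proof}

\section{Conclusion}
On discrete alphabets, the bound of \cite{source} is the fully erased member of a family of comparisons with the erasure channel. For independent pairs, Corollary~\ref{cor:sharp} gives the best constant for each erasure probability. For such pairs with bounded information of a negative order $\alpha$, the order determines how fast the worst-case Bayesian Risk can vanish. The rate is $n^{-1/|\alpha|}$ under a metric loss, and $\exp(-\Theta(n^{1/(2+|\alpha|)}))$ for a fixed number $k\geq2$ of zero-one losses of prior mean at least $1/3$. These are worst-case rates, and a particular channel may admit better bounds, for instance through its maximal correlation. They also rely on the independence of the coordinates of the parameter. Theorem~\ref{thm:main} holds for every prior, but we claim no gain over \cite{source} when one parameter is observed repeatedly.

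\end{document}
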